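# Weight Decay Identifies Overlapping Homophilous and Heterophilous Communities up to Density One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph model of Chanpuriya et al. (2021) writes edge logits as $BB^\top-CC^\top$ with $B,C\ge 0$, and reads the columns of $B$ and $C$ as homophilous and heterophilous communities. This reading has lacked a guarantee. Once both kinds of community are present, a continuum of nonnegative factorizations gives the same logits, and their columns describe different groups of nodes.

We show that the $L_2$ penalty, which was added to the training loss to limit overfitting, removes this ambiguity. Suppose that $k$ communities have independent soft memberships, each covering a fraction of the $n$ nodes that is below $1/2$ by a fixed margin. For $k$ up to order $n/\log n$, and for all signed weights at once, the planted communities form the unique nonnegative factorization of least penalty, however many columns are allowed. The constant $1/2$ is sharp: above it, the minimizer can return the complements of the communities instead. We also prove that minimizing the regularized cross-entropy recovers the communities from one sampled graph. With an unpenalized offset, logarithmic degree suffices. The proofs rest on an operator from the spectral proof of the Erdős–Ko–Rado theorem.

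## 1 Introduction

A factorization of a network is interpretable only if its factors are determined by the network. Chanpuriya et al. (2021) link nodes $i$ and $j$ with probability $\sigma((BB^\top-CC^\top)_{ij})$, where $\sigma$ is the logistic function and $B,C$ are nonnegative. They prove that a graph of arboricity $\alpha$ is represented exactly with $O(\alpha^2)$ columns, and they caution that this concerns capacity rather than latent structure. In their experiments, however, the trained columns do resemble known communities. We ask: *if a graph is generated by overlapping communities of both kinds, does the training objective select those communities?*

**Nonnegativity and cancellation.** In a factorization $BB^\top$, every column of $B$ lies in the range of the product, and the only freedom is a rotation. Nonnegativity often rules rotations out. A difference $BB^\top-CC^\top$ is much less rigid, because its two terms can cancel. Any nonnegative vector at all is a column of some factorization.

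**Weight decay: Motivating example.** Take three nodes, a homophilous community $b=(1,1,0)^\top$, and a heterophilous community $c=(0,1,1)^\top$. For every real $t$, the vectors

$$b_t=b\cosh t+c\sinh t,\qquad c_t=b\sinh t+c\cosh t$$

satisfy $b_tb_t^\top-c_tc_t^\top=bb^\top-cc^\top$. Nonnegativity permits all $t\ge0$, and for $t>0$ both communities contain every node. The penalty $\|b_t\|^2+\|c_t\|^2=4\cosh 2t+2\sinh 2t$ is smallest at a negative $t$. Neither device finds $t=0$ alone, but together they do. The question is whether this persists with many communities and against all competing factorizations.

**Summary of main contributions.**

- We prove that communities covering less than half of the nodes form the unique nonnegative factorization of least penalty (Theorem 4.5). The number of communities need not be known, and every node may belong to a constant fraction of them.
- We show that $1/2$ cannot be increased. For binary communities of larger density and balanced unit weights, the minimizer agrees with the *complements* of the communities up to relative error $O(k^{-1/2})$ (Theorem 4.6).
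- We extend the positive result to a single sampled graph (Theorem 5.1). For fixed $k$ and weights, the relative error is $O(d^{-1/2})$ at expected degree $d$. This holds even if the model is wide enough to fit the graph exactly.

## 2 Planted Community Model

Fix $\delta\in(0,1/4]$ and $n\ge2$. Throughout, $\kappa$ and $K$ denote small and large positive constants that may change between occurrences. They depend only on $\delta$, and both $K$ and $1/\kappa$ are bounded by a fixed power of $1/\delta$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $z_+$ for the entrywise positive part of $z$.

**Definition 1 (Minority Memberships).** A random matrix $V\in[0,1]^{n\times k}$ has *minority memberships* if its entries are independent, are identically distributed within each column, and satisfy

$$p_a:=\Pr(V_{ia}>0)\le \tfrac12-\delta,\qquad \mathbb E V_{ia}\ge\delta .$$

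Let $v_a$ be the $a$-th column of $V$, and let $\hat v_a=v_a/\|v_a\|$. Given nonzero weights $w_1,\dots,w_k$, put $W=\operatorname{diag}(w)$. The *planted factors* $B^*$ and $C^*$ have columns $\sqrt{|w_a|}\,v_a$ for $w_a>0$ and $w_a<0$ respectively, so that $B^*B^{*\top}-C^*C^{*\top}=VWV^\top$. The penalty and its planted value are

$$\Omega(B,C)=\|B\|_F^2+\|C\|_F^2,\qquad \Omega^*=\sum_a|w_a|\,\|v_a\|^2 .$$

**Offsets.** We also allow an unpenalized term $\Delta(\beta)=\beta\mathbf 1^\top+\mathbf 1\beta^\top$ in the logits, where $\beta\in\mathbb R^n$. The original model is the case $\beta=0$.

A sparse graph needs a negative baseline logit, and storing this baseline in $C$ destroys uniqueness. Indeed, let $c_0>0$ be a constant column of $C$ and let $c$ be another column. For small $t>0$, the pair $(c_0\cos t-c\sin t,\ c_0\sin t+c\cos t)$ is nonnegative and gives the same logits and penalty.

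**Measuring recovery.** List the columns of $B$ and $C$ as $f_j$, with signs $s_j=+1$ and $s_j=-1$ respectively. An *assignment* $\pi$ sends each $j$ either to a community $a$ with $\operatorname{sign}(w_a)=s_j$, or to $0$. With $\hat v_0=0$, define

$$\operatorname{err}_V(B,C)=\min_\pi\left\{\sum_j\big\|f_j-\|f_j\|\hat v_{\pi(j)}\big\|^2+\sum_{a=1}^k\Big|\sum_{j:\pi(j)=a}\|f_j\|^2-|w_a|\|v_a\|^2\Big|\right\}.$$

The first sum charges for wrong directions and spurious columns, and the second for wrong strengths. The error is zero exactly when $(B,C)$ equals $(B^*,C^*)$ up to reordering, zero columns, and splitting columns into parallel copies. Uniqueness is always meant in this sense. The *relative error* is $\operatorname{err}_V/\Omega^*$.

## 3 Related Work

**Identifiability of factorizations and communities.** Uniqueness of nonnegative factorizations is classically derived from separability (Donoho & Stodden, 2003) or sufficient scattering (Huang et al., 2014), with the number of columns equal to the rank. Guarantees for overlapping communities commonly assume *pure nodes*, which belong to only one community (Zhang et al., 2014; Kaufmann et al., 2015; Mao et al., 2017). Under Definition 1, with high probability there are none once $k\ge K\log n$.

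The hyperbolic rotation in our example is the known ambiguity of indefinite embeddings (Rubin-Delanchy et al., 2022). Dedicated criteria can extract $V$ from its column space, for instance through determinants (Fu et al., 2018) or binary constraints (Slawski et al., 2013). Our subject is the objective on which the graph model is trained, and it contains no such criterion.

**Nonnegativity with an energy penalty.** The closest work is in theoretical neuroscience. Whittington et al. (2023) showed that nonnegativity and squared-norm penalties separate independent sources in a linear network. Dorrell et al. (2025; 2026) gave necessary and sufficient conditions in affine autoencoders, requiring that the convex hull of the sources contain a certain ellipsoid. The principle that these two devices can jointly identify factors is theirs.

Their identifiability theorems restrict each hidden unit to an affine function of the sources. Our columns range over the whole orthant and enter with both signs, and this changes the answer. Theorem 4.6 gives failure for independent memberships even when every binary membership pattern occurs. Dorrell et al. (2026) also find a sparsity-driven transition for nonlinear codes of a single variable. We know of no earlier recovery theorem for the penalized signed factorization.

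**Convex penalties and intersecting families.** The least penalty of a factorization is a norm of the logit matrix, namely the positive symmetric tensor norm of Janson (2018); see also Bach et al. (2008). We certify its minimizers by duality, as in Candès & Recht (2009), with a quadratic growth condition of the kind used by Candès & Fernandez-Granda (2013). For binary memberships, the operator $T$ below is the one with which Friedgut (2008) treats the biased Erdős–Ko–Rado theorem. Our stability argument is in the spirit of Friedgut, Kalai & Naor (2002).

## 4 Theoretical Results

We begin by recalling the identity with which Chanpuriya et al. make a factorization nonnegative.

**Lemma 4.1 (Chanpuriya et al., 2021, Lemma 4.3).** *Every real vector $z$ satisfies $zz^\top=2z_+z_+^\top+2(-z)_+(-z)_+^\top-|z||z|^\top$.*

So $\pm zz^\top$ can be written with three nonnegative columns and penalty $3\|z\|^2$. In particular, rectified mixtures of communities compete with the communities themselves. We first bound the energy of such mixtures, then deduce identification, and finally use Lemma 4.1 to prove sharpness.

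**An inequality for rectified mixtures.** Let $x\in\mathbb R_+^k$ be a row of a minority membership matrix, with coordinates rescaled so that $\mathbb Ex_a^2=1$. Put $q_a=1-p_a$ and $m_a=\mathbb Ex_a$. Then $x_a\le1/\delta$ and $\delta\le m_a\le\sqrt{p_a}$. Define

$$g_a=x_a-\frac{m_a}{q_a}\mathbf 1[x_a=0].$$

The $g_a$ are independent and centered. They satisfy $|g_a|\le1/\delta$, $\mathbb Eg_a^2\le 2$, and $\mathbb Eg_ax_b=\mathbf 1[a=b]$. For a unit vector $\theta\in\mathbb R^k$, write

$$\Phi(\theta)=\mathbb E(\theta\cdot g)_+^2,\qquad \operatorname{dist}(\theta)=\min_a\|\theta-e_a\|.$$

Note that $\Phi(e_a)=1$. Every other direction has smaller energy, by an amount that does not depend on $k$.

**Lemma 4.2 (Single Communities Maximize Rectified Energy).** *Every unit vector $\theta$ satisfies $\Phi(\theta)\le1-\kappa\operatorname{dist}(\theta)^6$.*

*Proof.* We couple $x$ with a copy $x'$ that shares no community with it. Let $\zeta_a$ have the law of $x_a$ conditioned on $x_a>0$. Independently for each $a$, let $(x_a,x'_a)$ be $(\zeta_a,0)$, $(0,\zeta_a)$ or $(0,0)$, with probabilities $p_a$, $p_a$ and $1-2p_a$. This is possible because $p_a\le1/2$.

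The operator $Th(x)=\mathbb E[h(x')\mid x]$ on $L^2$ is a tensor product of self-adjoint operators $T_a$. Each $T_a$ fixes constants, multiplies $\mathbf 1[x_a>0]-p_a$ by $-p_a/q_a$, and vanishes on the orthogonal complement of these two functions. Since $p_a/q_a\le1-2\delta$,

$$\mathcal E(h):=\langle h,(I-T)h\rangle\ge2\delta\operatorname{Var}(h).$$

Also $(I-T)x_a=g_a$. Set $f=(\theta\cdot g)_+$ and $\ell=\theta\cdot x$. Then

$$\mathcal E(\ell)=1,\qquad \langle f,(I-T)\ell\rangle=\Phi(\theta),\qquad \mathcal E(f)=\Phi(\theta)-\mathbb Ef(x)f(x').$$

Expanding $\mathcal E(f-\ell)$ gives

$$\gamma:=1-\Phi(\theta)=\mathbb Ef(x)f(x')+\mathcal E(f-\ell).\tag{1}$$

Both terms on the right are nonnegative, so $0\le\gamma\le1$.

It remains to show that small $\gamma$ forces $\theta$ close to some $e_a$. Let $y=x-m$, $y'=x'-m$, and $h=\mathbb Ef+\theta\cdot y$. By (1), $\|f-h\|_{L^2}^2=\operatorname{Var}(f-\ell)\le\gamma/(2\delta)$. We have $\|f\|_{L^2}\le1$, and $\|h\|_{L^8}\le K$ by Hoeffding's inequality. Hence $Q=h(x)h(x')$ satisfies $\mathbb EQ^4\le K$ and

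$$\mathbb E|Q|\le\mathbb Ef(x)f(x')+\|f-h\|_{L^2}\big(\|f\|_{L^2}+\|h\|_{L^2}\big)\le K\sqrt\gamma .$$

Hölder's inequality gives $\mathbb EQ^2\le(\mathbb E|Q|)^{2/3}(\mathbb EQ^4)^{1/3}\le K\gamma^{1/3}$.

On the other hand, $Q$ is a sum of functions of single pairs $(x_a,x_a')$, plus

$$\sum_{a<b}\theta_a\theta_b\,(y_ay'_b+y_by'_a).$$

By independence, these last summands are orthogonal to each other and to every function of a single pair. Since $\mathbb Ey_ay_a'=-m_a^2$,

$$\mathbb E(y_ay'_b+y_by'_a)^2=2(1-m_a^2)(1-m_b^2)+2m_a^2m_b^2\ge\tfrac12 .$$

Therefore $\mathbb EQ^2\ge\frac14(1-\sum_a\theta_a^4)\ge\frac14(1-\max_a\theta_a^2)$. It follows that $\theta$ is within $K\gamma^{1/6}$ of $e_a$ or of $-e_a$, for some $a$.

In the first case we are done. In the second, note that $\sqrt\Phi$ is $\sqrt2$-Lipschitz and $\Phi(-e_a)=m_a^2/q_a\le1-2\delta$. Thus $1-\gamma\le\sqrt{\Phi(\theta)}\le1-\delta+K\gamma^{1/6}$, which forces $\gamma\ge\kappa$. This suffices because $\operatorname{dist}(\theta)\le2$. ∎

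**Exact identification of minority communities.** Evaluating $g$ at the $n$ nodes gives an approximate dual certificate. A small correction makes it exact, as we prove in Appendix A.

**Lemma 4.3 (Dual Certificate).** *Let $V$ have minority memberships, with $n\ge Kk\log n$. With probability at least $1-n^{-2}$, all $\|v_a\|^2\ge\kappa n$, and there is $U\in\mathbb R^{n\times k}$ such that:*

1. *$U^\top\mathbf 1=0$, and $U^\top\hat v_a=e_a$ for all $a$;*
2. *$\|U\|\le2$, and all $|U_{ia}|\le K/\sqrt n$;*
3. *every $f\in\mathbb R^n_+$ satisfies $\ \|f\|^2-\|U^\top f\|^2\ge\kappa\min_{1\le a\le k}\big\|f-\|f\|\hat v_a\big\|^2$.*

*On the same event, the orthogonal projector $\Pi$ onto $\operatorname{span}(\mathbf 1,v_1,\dots,v_k)$ has all $\Pi_{ii}\le Kk/n$.*

The certificate does not involve $w$, so it serves for all weights and signs. The next lemma converts it into an error bound.

**Lemma 4.4 (Excess Penalty Controls Error).** *Assume the conclusions of Lemma 4.3. Take any weights $w$, any $\beta$, and any nonnegative $B,C$. Put $D=BB^\top-CC^\top+\Delta(\beta)-VWV^\top$. Then there is $\tau\in[-2,2]^k$ such that $M=U\operatorname{diag}(\tau)U^\top$ satisfies*

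$$\Omega(B,C)-\Omega^*\ge\langle M,D\rangle+\kappa\operatorname{err}_V(B,C).$$

*Proof.* Let $u_a$ be the columns of $U$, and put $\eta_a=\operatorname{sign}(w_a)$ and $y_j=U^\top f_j$. By property 1,

$$t_a:=u_a^\top Du_a=\sum_js_jy_{ja}^2-w_a\|v_a\|^2 .$$

Define the slack of column $j$ by

$$\gamma_j=\|f_j\|^2-\sum_as_j\eta_ay_{ja}^2=\big(\|f_j\|^2-\|y_j\|^2\big)+2\sum_{a:\,\eta_a\ne s_j}y_{ja}^2 .$$

Both terms on the right are nonnegative, and

$$\sum_j\gamma_j=\Omega(B,C)-\Omega^*-\sum_a\eta_at_a.\tag{2}$$

By property 3, there is $a(j)$ such that $h_j=f_j-\|f_j\|\hat v_{a(j)}$ has $\|h_j\|^2\le K\gamma_j$. Since $y_j=\|f_j\|e_{a(j)}+U^\top h_j$, we obtain

$$\sum_{a\ne a(j)}y_{ja}^2\le K\gamma_j,\qquad\text{and hence}\qquad 0\le\|f_j\|^2-y_{j,a(j)}^2\le K\gamma_j .$$

If $\eta_{a(j)}=s_j$, set $\pi(j)=a(j)$. Otherwise $y_{j,a(j)}^2\le\gamma_j/2$, so $\|f_j\|^2\le K\gamma_j$, and we set $\pi(j)=0$. In both cases,

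$$\big\|f_j-\|f_j\|\hat v_{\pi(j)}\big\|^2+\sum_{a=1}^k\Big|y_{ja}^2-\mathbf 1[\pi(j)=a]\,\|f_j\|^2\Big|\le K\gamma_j .$$

Sum over $j$, and recall that $s_j=\eta_a$ whenever $\pi(j)=a$. The triangle inequality gives

$$\operatorname{err}_V(B,C)\le K\sum_j\gamma_j+\sum_a|t_a|,$$

where we may take $K\ge1$. Divide by this $K$, substitute (2), and set $\tau_a=\eta_a-\operatorname{sign}(t_a)/K$. ∎

**Theorem 4.5 (Exact Identification of Minority Communities).** *Let $V$ have minority memberships, with $n\ge Kk\log n$. With probability at least $1-n^{-2}$, the following holds for all weights $w$, all $\beta$, and all nonnegative $B,C$ with any numbers of columns. If $BB^\top-CC^\top+\Delta(\beta)=VWV^\top$, then*

$$\Omega(B,C)\ge\Omega^*+\kappa\operatorname{err}_V(B,C).$$

*In particular, with or without offsets, $(B^*,C^*)$ is the unique nonnegative factorization of least penalty.*

*Proof.* Apply Lemmas 4.3 and 4.4 with $D=0$. ∎

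Because $K$ is polynomial in $1/\delta$, the theorem also covers small communities. For example, it applies to binary memberships of density $1/k$, for $k\ge4$, once $n$ exceeds a fixed power of $k$.

**Failure for majority communities.** The restriction to density below $1/2$ entered through the coupling in Lemma 4.2. It reflects a real change in the minimizer.

**Theorem 4.6 (Majority Communities Are Replaced by Their Complements).** *Let $V$ have independent Bernoulli$(p)$ entries, where $\frac12+\delta\le p\le1-\delta$ and $n\ge Kk\log n$. Let $\bar V$ have columns $\bar v_a=\mathbf 1-v_a$, and put $\bar\Omega=\sum_a|w_a|\|\bar v_a\|^2$. With probability at least $1-2n^{-2}$, the following hold for all weights with $\sum_aw_a=0$.*

1. *$\bar\Omega\ge\delta n\|w\|_1/2$ and $\Omega^*\ge\bar\Omega+\delta n\|w\|_1$.*
2. *There is a nonnegative factorization $BB^\top-CC^\top=VWV^\top$ with at most $k+6$ columns and penalty at most $\bar\Omega+6n\|w\|$.*
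3. *Every nonnegative factorization of $VWV^\top$ with penalty at most $\bar\Omega+6n\|w\|$ has $\operatorname{err}_{\bar V}(B,C)\le Kn\|w\|$.*

*Thus, for balanced weights $w\in\{\pm1\}^k$, the planted factorization is not a minimizer once $k>36/\delta^2$. Every minimizer matches the complements with relative error at most $K/\sqrt k$.*

*Proof.* Part 1 follows from Hoeffding's inequality for the column sums of $V$.

Put $r=\bar Vw$. Since the weights sum to zero,

$$VWV^\top=\bar VW\bar V^\top-\Delta(r),\qquad r=(\bar V-\mathbb E\bar V)w .$$

Lemma A.1 gives $\|\bar V-\mathbb E\bar V\|\le\sqrt n$. So $\Delta(r)$, which has rank at most two, satisfies $\|\Delta(r)\|_*\le2\sqrt n\|r\|\le2n\|w\|$. Applying Lemma 4.1 to its eigendecomposition proves part 2.

Finally, $\bar V$ has minority memberships, and every factorization of $VWV^\top$ satisfies $BB^\top-CC^\top+\Delta(r)=\bar VW\bar V^\top$. Theorem 4.5 for $\bar V$ gives part 3. ∎

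With free offsets the description becomes exact, because $(\mathbf 1-v)(\mathbf 1-v)^\top=vv^\top+\Delta(\frac12\mathbf 1-v)$. Suppose that memberships are binary and every $p_a$ is at distance at least $\delta$ from $\{0,\frac12,1\}$. Then Theorem 4.5 shows that, for arbitrary weights, the unique minimizer consists of the smaller side of each community.

## 5 Training on a Sampled Graph

So far the logits were given. We now observe only one graph drawn from them.

### 5.1 Training Objective

Let $L^*=VWV^\top+\Delta(\beta^*)$ and $P=\sigma(L^*)$. Given $V$, the adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\text{Bernoulli}(P_{ij})$ are independent for $i<j$. With $L=BB^\top-CC^\top+\Delta(\beta)$, the regularized cross-entropy is

$$R(B,C,\beta)=\sum_{i,j}\Big(\log(1+e^{L_{ij}})-A_{ij}L_{ij}\Big)+\lambda\,\Omega(B,C).$$

For $\beta=0$, this is the objective in Algorithm 2 of Chanpuriya et al. (2021). Define the degree scale $d$, the least variance $\nu$, and a ratio $\Lambda\ge1$ by

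$$d=n\max_{i,j}P_{ij},\qquad \nu=\min_{i,j}P_{ij}(1-P_{ij}),\qquad \Lambda=\frac{d}{n\nu}.$$

### 5.2 Results

**Recovery at any width.** We use the following case of Lei & Rinaldo (2015, Theorem 5.2). If edges are independent with probabilities at most $d/n$, and $d\ge\log n$, then $\|A-\mathbb EA\|=O(\sqrt d)$ with probability at least $1-n^{-3}$. Our splitting of the noise follows the usual analysis of nuclear norm penalties (Negahban & Wainwright, 2011).

**Theorem 5.1 (Recovery from One Graph).** *Fix $V$ satisfying the conclusions of Lemma 4.3, and fix any $w$ and $\beta^*$. Suppose that*

$$d\ge K\Lambda^2k\log n,\qquad K\sqrt d\le\lambda\le\frac{\kappa d}{\Lambda k}.$$

*With probability at least $1-n^{-2}$, all nonnegative $B,C$ of any widths and all $\beta$ with $R(B,C,\beta)\le R(B^*,C^*,\beta^*)$ satisfy*

$$\operatorname{err}_V(B,C)\le K\Lambda\,kn\,\frac{\lambda}{d}.$$

*Proof.* Put $N=A-P$, $D=L-L^*$, and $\mathrm{err}=\operatorname{err}_V(B,C)$. The diagonal of $N$ has norm at most $1$, so $\|N\|=O(\sqrt d)$ with probability at least $1-n^{-3}$. Let

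$$\varphi_{ij}(t)=\log(1-P_{ij}+P_{ij}e^t)-P_{ij}t .$$

The hypothesis on $R$ reads $\sum_{i,j}\varphi_{ij}(D_{ij})+\lambda(\Omega(B,C)-\Omega^*)\le\langle N,D\rangle$. Lemma 4.4, with offset $\beta-\beta^*$, then gives

$$\kappa\lambda\,\mathrm{err}\le\langle N-\lambda M,D\rangle-\sum_{i,j}\varphi_{ij}(D_{ij}).\tag{3}$$

The projector $\Pi^\perp=I-\Pi$ annihilates $\mathbf 1$ and every $v_a$. Hence

$$\|\Pi^\perp D\Pi^\perp\|_*\le\sum_j\|\Pi^\perp f_j\|^2\le\mathrm{err}.$$

So $\langle\Pi^\perp N\Pi^\perp,D\rangle\le\|N\|\,\mathrm{err}$. By the lower bound on $\lambda$, this is at most half the left side of (3). With $\Gamma=\Pi N+N\Pi-\Pi N\Pi-\lambda M$, we obtain

$$\tfrac12\kappa\lambda\,\mathrm{err}\le\sum_{i,j}\big(\Gamma_{ij}D_{ij}-\varphi_{ij}(D_{ij})\big).\tag{4}$$

We claim that all $|\Gamma_{ij}|\le\nu$. Lemma 4.3 gives $|M_{ij}|\le Kk/n$ for every $\tau\in[-2,2]^k$, and $|(\Pi N\Pi)_{ij}|\le Kk\|N\|/n$. The last two terms of $\Gamma_{ij}$ therefore contribute at most $Kk\lambda/n\le\nu/2$.

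Next, $\sum_{l\ne j}\Pi_{il}N_{lj}$ is a sum of independent centered variables. Each is bounded by $Kk/n$, and their total variance is at most $\Pi_{ii}d/n\le Kkd/n^2$. The remaining term $\Pi_{ij}N_{jj}$ is also bounded by $Kk/n$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-3}$,

$$\max_{i,j}|(\Pi N)_{ij}|\le \frac{K\big(\sqrt{kd\log n}+k\log n\big)}{n}\le\frac\nu4 .$$

Since $N\Pi=(\Pi N)^\top$, the claim follows.

In particular $P_{ij}+\Gamma_{ij}\in[0,1]$. The variational formula for the relative entropy of Bernoulli laws, followed by its $\chi^2$ bound, shows that for every real $t$,

$$\Gamma_{ij}t-\varphi_{ij}(t)\le \mathrm{KL}(P_{ij}+\Gamma_{ij}\,\|\,P_{ij})\le\Gamma_{ij}^2/\nu .$$

Finally, $\Gamma$ has rank $O(k)$ and spectral norm $O(\lambda)$, so $\|\Gamma\|_F^2=O(k\lambda^2)$. Now (4) gives $\mathrm{err}\le Kk\lambda/\nu$, which is the stated bound. ∎

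**Sparse graphs.** Fix $\delta$, $k$ and $w$. Let the entries of $\beta^*$ be nonpositive and differ from each other by $O(1)$, so that $\Lambda=O(1)$. Take $\lambda=K\sqrt d$, and let the widths be at least the planted ones. Since $\Omega^*\ge\kappa n\|w\|_1$, every global minimizer has relative error $O(d^{-1/2})$ once $d$ exceeds a sufficiently large multiple of $\log n$.

**Local minima with unused columns.** Theorem 5.1 also covers any local minimum of $R$ at which $B$ and $C$ each have a zero column. This follows from an argument of Bach et al. (2008) and Haeffele & Vidal (2020). Put $S=\sigma(L)-A$.

- Rescaling the factors gives $\langle S,BB^\top-CC^\top\rangle+\lambda\Omega(B,C)=0$.
- Perturbing the zero columns gives $|f^\top Sf|\le\lambda\|f\|^2$ for all $f\ge0$.
- Varying $\beta$ gives $S\mathbf 1=0$. This step is not needed if $\beta$ is held at $\beta^*$.

The loss is convex in $L$ with gradient $S$, so these conditions make the point a global minimum over all widths.

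## 6 Conclusion

For independent minority communities, weight decay and nonnegativity together identify the columns of $BB^\top-CC^\top$, although neither does so alone. The guarantee permits heavy overlap, arbitrary signed weights, surplus columns and sampling noise. It fails beyond density $1/2$, where a fitted column may describe the nodes outside a community. The analysis also indicates that a sparse graph's baseline logit should be left unpenalized, and that $\lambda$ of order $\sqrt d$ is sufficient.

These results describe minimizers. We do not prove that gradient descent reaches one. That question remains open here, as does the extension to dependent memberships such as mutually exclusive categories.

## A Appendix

### A.1 Concentration Tools

**Lemma A.1 (Uniform Concentration).** *Let $z\in\mathbb R^m$ be random, and suppose that $\theta\cdot z$ has subgaussian norm at most $\varsigma$ for every unit $\theta$, where $\varsigma\ge1$. Let $Z$ have $N$ independent rows distributed as $z$. Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. There is an absolute constant $K_0$ such that, if $\varepsilon\in(0,1)$, $t\ge1$ and $N\ge(2\varsigma/\varepsilon)^{K_0}(m+t)$, then with probability at least $1-e^{-t}$,*

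$$\sup_{\|\theta\|=1}\Big|\tfrac1N\|\psi(Z\theta)\|^2-\mathbb E\psi(\theta\cdot z)^2\Big|\le\varepsilon .$$

*Proof.* This is the standard net argument. For fixed $\theta$, the variable $\psi(\theta\cdot z)^2$ has subexponential norm $O(\varsigma^2)$. By Bernstein's inequality, a deviation of $\varepsilon/2$ has probability at most $2\exp(-c_0N\varepsilon^2/\varsigma^4)$, with $c_0$ absolute.

Apply this to $\psi$ and to the identity at every point of an $\eta$-net of the sphere of size at most $(3/\eta)^m$. Here $\eta$ is a small absolute multiple of $\varepsilon/\varsigma^2$. The identity case gives $\|Z\|=O(\varsigma\sqrt N)$. Both terms in the display are then $O(\varsigma^2)$-Lipschitz in $\theta$, so the estimate extends from the net to the sphere. ∎

We also use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Y_i$ be independent centered $n\times k$ matrices with $\|Y_i\|\le b$, and let $v$ bound both $\|\sum_i\mathbb EY_iY_i^\top\|$ and $\|\sum_i\mathbb EY_i^\top Y_i\|$. Then

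$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le(n+k)\exp\Big(\frac{-t^2/2}{v+bt/3}\Big).$$

### A.2 Construction of the Dual Certificate

*Proof of Lemma 4.3.* Let $X$ and $G$ be the $n\times k$ matrices whose rows are the values of $x$ and $g$ at the nodes. Let $X_a$ be column $a$ of $X$ and let $S_a$ be its support. Then $\hat v_a=X_a/\|X_a\|$.

For unit $\theta$ we have $\mathbb E(\theta\cdot g)^4\le K$. We can therefore fix $\rho\in[1,K]$ with $\mathbb E(\theta\cdot g-\rho)_+^2\le\delta/2$ for all unit $\theta$. Put $r=\delta/(4\rho)$. Let $\varepsilon\le\delta/4$ be a small constant, polynomial in $\delta$, to be fixed in Step 3. The notation $O(\varepsilon)$ hides only absolute constants.

**Step 1: Typical events.** Let $\xi=(1,\xi_1,\dots,\xi_k)$, where $\xi_a=(x_a-m_a)/\sqrt{1-m_a^2}$. Its entries are bounded by $K$, and $\mathbb E\xi\xi^\top=I$. Let $\Xi$ be the $n\times(k+1)$ matrix of its values. Write $\xi^b\in\mathbb R^k$ for $\xi$ with $\xi_b$ deleted, and $\xi^b(i)$ for its value at node $i$. Note that $\xi^b$ is independent of $x_b$.

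Split the nodes into two fixed halves, each of size at least $n/3$. For a half $H$, let $Z_{b,H}$ be the $n\times k$ matrix whose $i$-th row is $\xi^b(i)$ if $i\in H\setminus S_b$, and is zero otherwise.

We apply Lemma A.1 $O(k)$ times, with $t$ a multiple of $\log n$. With probability at least $1-n^{-3}$, the following hold for all $a,b,H$, all unit $\theta$, and all unit $h\perp e_a$:

$$\big|\tfrac1n\|(G\theta)_+\|^2-\Phi(\theta)\big|\le\varepsilon,\qquad \tfrac1n\|G\theta\|^2\le2+\varepsilon,\tag{5}$$

$$\tfrac1n\big\|(Gh)|_{S_a}\big\|^2\le1-2\delta+\varepsilon,\qquad \tfrac1n\|(G\theta-\rho\mathbf 1)_+\|^2\le\tfrac\delta2+\varepsilon,\tag{6}$$

$$\Xi^\top\Xi\succeq\tfrac n2I,\qquad Z_{b,H}^\top Z_{b,H}\succeq\tfrac n{12}I.\tag{7}$$

For (6) we used $\mathbb E\big[\mathbf 1[x_a>0](h\cdot g)^2\big]\le2p_a\le1-2\delta$. For (7) we used $\mathbb EZ_{b,H}^\top Z_{b,H}=|H|q_bI$.

Taking $\theta=e_a$ in (5) gives $|\|X_a\|^2/n-1|\le\varepsilon$, so $\|v_a\|^2\ge\kappa n$. Since $\Pi$ projects onto the column space of $\Xi$, (7) gives $\Pi_{ii}\le Kk/n$.

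**Step 2: Exact orthogonality.** We alter column $b$ of $G$, only outside $S_b$, to make it orthogonal to $\mathbf 1$ and to every $X_a$ with $a\ne b$. Each half of the nodes corrects the error of the other, a use of independent batches similar to that of Gross (2011).

Let $H$ be one half and $H'$ the other. Condition on the rows in $H'$, and assume the second bound of (7) for $H'$. Put

$$F_b=Z_{b,H'}\big(Z_{b,H'}^\top Z_{b,H'}\big)^{-1}.$$

Then $\|F_b\|^2\le12/n$, and each row of $F_b$ has norm at most $K\sqrt k/n$. For $i\in H$, let $Y_i$ be the $n\times k$ matrix whose column $b$ is $G_{ib}F_b\,\xi^b(i)$. Set $E^H=-\sum_{i\in H}Y_i$. Column $b$ of $E^H$ is supported on $H'\setminus S_b$, and $Z_{b,H'}^\top F_b=I$ gives

$$\sum_{l=1}^nE^H_{lb}\,\xi^b(l)=-\sum_{i\in H}G_{ib}\,\xi^b(i).\tag{8}$$

The $Y_i$ are conditionally independent and centered, with $\|Y_i\|\le\|Y_i\|_F\le Kk/\sqrt n$. Moreover,

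$$\|\mathbb EY_iY_i^\top\|=\Big\|\sum_b(\mathbb Eg_b^2)\,F_bF_b^\top\Big\|\le24k/n .$$

The $(b,b')$ entry of $\mathbb EY_i^\top Y_i$ is $\mathbb E\big[g_bg_{b'}(\xi^b)^\top F_b^\top F_{b'}\xi^{b'}\big]$. For $b=b'$ it is at most $24k/n$. For $b\ne b'$, only one term of the bilinear form has nonzero mean: the one pairing $\xi_{b'}$ from $\xi^b$ with $\xi_b$ from $\xi^{b'}$. That entry therefore has absolute value at most $24/n$. Hence $\|\mathbb EY_i^\top Y_i\|\le48k/n$.

Each single entry of $Y_i$ is bounded by $Kk/n$ and has variance at most $Kk/n^2$. The matrix and scalar Bernstein inequalities now give, with probability at least $1-n^{-3}$,

$$\max\Big\{\frac{\|E^H\|}{\sqrt n},\ \max_{l,b}|E^H_{lb}|\Big\}\le K\Big(\sqrt{\frac{k\log n}{n}}+\frac{k\log n}{n}\Big)\le\frac\varepsilon2 .$$

The last inequality holds when the constant in $n\ge Kk\log n$ is large enough. The total failure probability so far is at most $3n^{-3}\le n^{-2}$.

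Let $E$ be the sum of $E^H$ over the two halves, and define the columns of $U$ by

$$u_a=(G+E)e_a\,/\,\|X_a\|.$$

By (8), $u_a$ is orthogonal to $\mathbf 1$ and to $X_b$ for $b\ne a$. On $S_a$ it equals $\hat v_a$. This proves property 1. By (5), $\|U-G/\sqrt n\|\le3\varepsilon$. Together with the entrywise bounds on $G$ and $E$, this gives property 2. Finally, $m_a/q_a\ge\delta$ implies

$$U_{ia}\le-\frac{\delta}{2\sqrt n}\quad\text{for }i\notin S_a.\tag{9}$$

In particular $(u_a)_+=\hat v_a$.

**Step 3: Quadratic growth.** We claim that every unit $\theta$ satisfies

$$\|(U\theta)_+\|^2\le1-\kappa\operatorname{dist}(\theta)^2.\tag{10}$$

The bounds (5) and (6) hold with $G$ replaced by $\sqrt n\,U$ and $\varepsilon$ replaced by $O(\varepsilon)$. If $\operatorname{dist}(\theta)>r$, Lemma 4.2 gives $\|(U\theta)_+\|^2\le1-\kappa r^6+O(\varepsilon)$. This implies (10) when $\varepsilon$ is small enough.

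Now suppose that $\operatorname{dist}(\theta)=\|\theta-e_a\|\le r$. The case $\theta=e_a$ is immediate. Otherwise write $\theta=te_a+sh$, where $h\perp e_a$ is a unit vector, $0<s\le r$ and $t\ge1/2$. Since $\hat v_a^\top Uh=0$, the coordinates in $S_a$ contribute at most

$$\big\|(U\theta)|_{S_a}\big\|^2=t^2+s^2\big\|(Uh)|_{S_a}\big\|^2\le t^2+s^2\big(1-2\delta+O(\varepsilon)\big).$$

For $i\notin S_a$, (9) and $s\rho\le\delta/4$ give $(U\theta)_i\le s\big((Uh)_i-\rho/\sqrt n\big)$. By (6), these coordinates contribute at most $s^2(\delta/2+O(\varepsilon))$. For small $\varepsilon$, the total is at most $1-\delta s^2$. Since $s^2\ge1-t=\operatorname{dist}(\theta)^2/2$, this proves (10).

**Step 4: Duality.** By homogeneity, it suffices to prove property 3 for a unit vector $f\ge0$. Choose a unit $\theta$ with $f^\top U\theta=\|U^\top f\|$. Then

$$\|U^\top f\|\le f^\top(U\theta)_+=\tfrac12\Big(1+\|(U\theta)_+\|^2-\|f-(U\theta)_+\|^2\Big).$$

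By (10), $\|U^\top f\|\le1$ and

$$1-\|U^\top f\|^2\ge1-\|U^\top f\|\ge\tfrac12\Big(\kappa\operatorname{dist}(\theta)^2+\|f-(U\theta)_+\|^2\Big).$$

Let $e_a$ be the basis vector nearest to $\theta$. Then $\|(U\theta)_+-\hat v_a\|=\|(U\theta)_+-(Ue_a)_+\|\le2\operatorname{dist}(\theta)$. By the triangle inequality, the right side of the last display is at least $\kappa\|f-\hat v_a\|^2$. ∎
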